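# SHARP CONDITIONS FOR THE MEAN SQUARE CONVERGENCE OF DENSITY ESTIMATES BASED ON DELTA SEQUENCES

Claude

*Autonomous unpublished manuscript*

We study the pointwise mean square error of delta sequence estimates of a $d$-variate density $f$ from an i.i.d. sample. Sequences of positive type, in the sense of Susarla and Walter, give consistency almost everywhere if $f$ lies in the Lorentz space $L^{d+1,1}$, and no weaker rearrangement invariant condition suffices. For bounded probability kernels with $|u|^dK(u)\to0$ and a finite moment of positive order, the class $L\log L\log\log\log L$ suffices, and no Orlicz function of smaller order does. These results correct a theorem that was stated for all densities. We also replace the $L^p$ hypothesis in the rate theorem of Susarla and Walter by a weak $L^p$ hypothesis, which is necessary for compactly supported $f$. Finally, under moment conditions on the sequence and with a dyadic smoothing index, the rate $n^{-2\gamma/(d+2\gamma)}$ holds for every density at almost every point where it has smoothness $\gamma$ in the mean.

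**1. Introduction.** The kernel estimates of Rosenblatt (1956), Parzen (1962) and Cacoullos (1966), histograms, and many series estimates are averages of a delta sequence over the sample. Walter and Blum (1979) developed this point of view in one dimension. Susarla and Walter (1981), referred to below as SW, introduced multivariate sequences of *positive type* and stated two main theorems on the resulting mean square error $M(x)$. Their Theorem 4.1 asserts that $M(x)\to0$ a.e. for every density $f$. Their Theorem 4.2 gives $M(x)=O(n^{-2\theta/(d+2\theta)})$, with $\theta=\min\{\gamma,1-1/p\}$, when $f\in L^p$ is Lipschitz of order $\gamma<1$ at $x$.

For kernels, consistency a.e. is known when $f$ is bounded, when $f$ is a.e. continuous and the kernel satisfies Parzen's conditions, or when the kernel has an integrable radial majorant (Devroye and Wagner (1979), Devroye and Györfi (1985)). Recent work on pointwise estimation, such as Rebelles (2015) and Bertin and Klutchnikoff (2026), concerns minimax and adaptive rates for specially constructed estimators. Here we ask what must be assumed of $f$ for all estimators of positive type to converge, and to converge at a given rate.

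Theorem 4.1 of SW turns out to be false, even for a smooth symmetric kernel. We find the conditions that replace it. They are $f\in L^{d+1,1}$ for the whole class and $f\in L\log L\log\log\log L$ for kernels, and the triple logarithm cannot be lowered. Theorem 4.2 of SW is correct, and we strengthen it in two ways. At a given point we find the exact integrability it needs for compactly supported $f$. At almost every point, for a dyadic index and under a tail condition in both variables, we remove the $L^p$ hypothesis, weaken the Lipschitz condition to one in the mean, and obtain the minimax exponent. With higher order sequences this covers every order of smoothness.

Sections 2 and 3 treat the convergence and divergence of positive delta sequences. Section 4 gives rates for positive and higher order sequences. The statistical theorems are deduced in Section 5.

Throughout, $|x|$ is the maximum norm on $R^d$, $\lambda$ is Lebesgue measure, $I_A$ is the indicator of $A$, and $Q=[0,1)^d$. The letters $c,C$ denote positive constants that may change from line to line. We put
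$$\Psi(t)=t\log t\,\log\log\log t\quad(t\ge16),\qquad \Psi(t)=0\quad(t<16).$$

**2. Convergence of positive delta sequences.** We begin with the definition of SW, allowing an arbitrary tail index. Their class is the case $\beta=1$.

DEFINITION 2.1. Nonnegative measurable functions $\delta_m$ on $R^d\times R^d$, $m=1,2,\dots$, form a sequence of *positive type* with *tail index* $\beta>0$ if for each $x$, with a constant that may depend on $x$,

(i) $\int\delta_m(x,y)\,dy=1$;

(ii) $\int_{|y-x|>r}\delta_m(x,y)\,dy\le C(mr)^{-\beta}$ for all $r>0$;

(iii) $\delta_m(x,y)\le Cm^d$;

(iv) $\sup\{\delta_m(x,y):|y-x|>\eta\}\to0$ for each $\eta>0$.

The sequence is of *Parzen type* if also

(v) $\delta_m(x,y)\le C|y-x|^{-d}$.

EXAMPLE 2.1. A kernel sequence $\delta_m(x,y)=m^dK(m(y-x))$ is of positive type exactly when $K$ is a bounded probability density with
$$|u|^dK(u)\to0\quad(|u|\to\infty),\qquad\int_{|u|>r}K(u)\,du=O(r^{-\beta}).$$
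It is then of Parzen type. The first condition is that of Parzen and Cacoullos. The second holds if $K$ has a finite moment of order $\beta$.

Write $T_mg(x)=\int\delta_m(x,y)g(y)\,dy$. Let $\mathcal Hg(x)$ be the supremum of the averages of $|g|$ over cubes centered at $x$. We use the Hardy–Littlewood inequality $\lambda\{\mathcal Hg>s\}\le C\|g\|_1/s$.

LEMMA 2.1. *Let $f$ be a density and let $\{\delta_m\}$ be of positive type with tail index $\beta$. Then $T_mf\to f$ a.e. in each of the following cases.*

(a) *The density belongs to the Lorentz space $L^{1+d/\beta,\,1}$, that is,*
$$\int_1^\infty\lambda\{f>t\}^{\beta/(d+\beta)}\,dt<\infty.\tag{2.1}$$

(b) *The sequence is of Parzen type and $\int\Psi(f)<\infty$.*

PROOF. If $g$ is bounded, then for every $r>0$,
$$|T_mg(x)-g(x)|\le Cm^d\int_{|y-x|\le r/m}|g(y)-g(x)|\,dy+Cr^{-\beta}\sup|g|.$$
Hence $T_mg\to g$ at the Lebesgue points of $g$. Applying this to $g=\min(f,a)$ for integers $a$, we see that it is enough to prove
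$$\sup_mT_m(f-a)_+\to0\quad\text{a.e. as }a\to\infty.\tag{2.2}$$

(a) Put $\kappa=\beta/(d+\beta)$. By (ii) and (iii), $T_mI_A\le C(r^d\mathcal HI_A+r^{-\beta})$ for every $r>0$. Minimizing over $r$ gives $T_mI_A\le C(\mathcal HI_A)^\kappa$. With $A_j=\{f>2^j\}$, it follows that
$$\sup_mT_m(f-2^J)_+\le C\sum_{j\ge J}2^j(\mathcal HI_{A_j})^\kappa .$$
The integral of $(\mathcal HI_A)^\kappa$ over any unit cube is at most
$$\int_0^\infty\kappa s^{\kappa-1}\min\{1,C\lambda(A)/s\}\,ds\le C\lambda(A)^\kappa.$$
By (2.1) the series converges a.e., and (2.2) follows.

(b) Splitting into dyadic shells and using (ii), (iii) and (v), we have for bounded $g\ge0$ and every integer $k\ge1$
$$T_mg\le Ck\,\mathcal Hg+C2^{-k\beta}\sup g.$$
For $l\ge3$ let $f_l$ be the restriction of $f$ to $\{2^{2^l}<f\le2^{2^{l+1}}\}$. The choice $k=\lceil2^{l+2}/\beta\rceil$ gives
$$\sup_mT_mf_l\le C\{2^l\mathcal Hf_l+2^{-2^{l+1}}\}.$$
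The integral of $\min(1,2^l\mathcal Hf_l)$ over any unit cube is at most
$$l^{-2}+\int_{l^{-2}}^1C2^l\|f_l\|_1\,\frac{ds}s\le l^{-2}+C\int\Psi(f_l).$$
This is summable in $l$. Thus $\sum_l\sup_mT_mf_l<\infty$ a.e., which gives (2.2). ∎

REMARK 2.1. Lemma 2.1(i) of SW asserts convergence for all $f\in L^1$, by analogy with Theorem 1.25 in Chapter I of Stein and Weiss (1971). That theorem requires an integrable radial majorant, which (i)–(v) do not supply. Zo (1976) replaces the majorant by regularity conditions such as $|\nabla K(u)|\le C|u|^{-d-1}$. Jurkat and Troutman (1979) obtain Lorentz conditions on $f$ for possibly unbounded kernels that have compact support or a radial majorant integrable near infinity. Lemma 2.1 needs none of these assumptions.

The summation of weak type bounds in part (b) is the device of Stein and N. J. Weiss (1969). The function $\Psi$ and the doubly exponential levels are familiar from the work of Antonov (1996) and Sjölin and Soria (2003) on Fourier series.

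**3. Divergence of positive delta sequences.** This section shows that both parts of Lemma 2.1 are sharp. Two densities are *equimeasurable* if their level sets $\{f>t\}$ have the same measure for every $t>0$.

LEMMA 3.1. *Let $g$ be a density for which (2.1) fails. There are a density $f$ equimeasurable with $g$ and a sequence of positive type, with tail index $\beta$ and constants free of $x$, such that $T_mf(x)\to\infty$ for every $x\in Q$.*

PROOF. Put $p=1+d/\beta$. Let $g^*$ be the decreasing rearrangement of $g$, so that $g^*(s)>t$ if and only if $\lambda\{g>t\}>s$. For $k\ge1$ let $h_k=g^*(2^{1-kp})$ and $L_k=\lceil2^{k/\beta}\rceil$. Then
$$\sum_k2^{-k}h_k=\int_0^\infty\sum_{k:\,2^{1-kp}<\lambda\{g>t\}}2^{-k}\,dt\ge\frac14\int_1^\infty\lambda\{g>t\}^{1/p}\,dt=\infty.$$
Divide the positive integers into consecutive finite blocks $\Gamma_\nu$ with $\sum_{k\in\Gamma_\nu}2^{-k}h_k\ge\nu$. Choose integers $m_1<m_2<\cdots$ with $m_\nu\ge\nu\max_{k\in\Gamma_\nu}L_k$.

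For each $\nu$ choose disjoint sets $A_k\subset Q$, $k\in\Gamma_\nu$, such that $A_k$ fills the fraction $2^{-kp}$ of every cell of the grid in $Q$ of mesh $1/(m_{\nu+1}!)$. Let $F=\sup_kh_kI_{A_k}$. If $k$ is the first index with $h_k>t$, then
$$\lambda\{F>t\}\le2^{1-kp}<\lambda\{g>t\}.$$
Hence $F^*\le g^*$. By the theorem of Ryff (1970), $F=F^*\circ\pi$ a.e. on $Q$ for some measure preserving map $\pi:Q\to(0,1)$. Extend $\pi$ by a measure preserving map of $R^d\setminus Q$ to $(1,\infty)$. Then $f=g^*\circ\pi$ is equimeasurable with $g$, and $f\ge F$ a.e.

Let $m_\nu\le m<m_{\nu+1}$ and $x\in Q$. For $k\in\Gamma_\nu$ choose a cube $Q_k\subset Q$ that contains $x$ and consists of $L_k^d$ cells of mesh $1/m$, the choice depending only on the cell of $x$. Then
$$2^{-k}\le m^d\lambda(A_k\cap Q_k)=2^{-kp}L_k^d\le2^{d-k}.$$
So $2^{-d}m^d\sum_{k\in\Gamma_\nu}I_{A_k\cap Q_k}$ has integral at most one. Complete it to a density $\delta_m(x,\cdot)$ by spreading the remaining mass uniformly on $\{|y-x|\le1/(2m)\}$. For all other $m$ and $x$, use the uniform density on this last cube.

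Conditions (i) and (iii) are clear. Condition (iv) holds because the radius of the support tends to zero. Condition (ii) is trivial for $mr<1$, and for $mr\ge1$ the mass beyond distance $r$ is at most $\sum_{L_k>mr}2^{-k}\le C(mr)^{-\beta}$. Finally, $T_mf(x)\ge2^{-d}\nu$. ∎

That construction aims $\delta_m(x,\cdot)$ separately for each $x$. A kernel allows only the choice of the single number $m$, and we shall use Diophantine approximation to make this choice serve many levels of $f$ at once.

Let $\langle z\rangle$ be the distance from $z$ to the nearest integer. Fix an integer $B\ge\beta+d+1$, and for integers $j\ge1$ put
$$E_j=\{u:\ 2^{j/4}\le|u|\le2^j,\ \ \langle2^\sigma u_1\rangle\le5\cdot2^{-Bj}\text{ for some integer }1\le\sigma\le j^2\}.$$
This set is compact and symmetric, and
$$\lambda(E_j)\le10j^22^{-Bj}2^{(j+1)d}.\tag{3.1}$$

LEMMA 3.2. *Let $R$ be a sufficiently large integer and $N=2^R$. For $1\le l\le N$ put*
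$$j_l=N^{N+1-l},\qquad h_l=2^{5Bj_l}/(2Rj_l).$$
*There are sets $A_1,\dots,A_N,G\subset Q$ with*
$$h_l\lambda(A_l)=1/(NRj_l),\qquad\lambda(G)\ge1-13/R^2,$$
*which have the following property. If $F=\max_lh_lI_{A_l}$ and $E=\bigcup_lE_{j_l}$, then for every $x\in G$ there is an integer $m\ge N$ such that*
$$\int|y-x|^{-d}I_E(m(y-x))F(y)\,dy\ge4^{-d-2}.\tag{3.2}$$

PROOF. *Step 1: the sets.* Regard $Q$ as a probability space. The binary digits of the first coordinate are then independent and fair. Put $\tau_1=4Bj_1$. Given $\tau_l$, let $r_l$ be the least $r\in\{1,\dots,R-1\}$ for which the digit in place $\tau_l+rj_l$ is 1, and let $r_l=R$ if there is none. Put
$$\tau_{l+1}=\tau_l+r_lj_l,\qquad s_l=\tau_l+(R+1)j_l,\qquad D_l=2^{Bj_l}.$$
The $\tau_l$ and $s_l$ are stopping times for the digits. The $r_l$ are therefore independent, with $P(r_l=r)=2^{-r}$ for $r<R$ and $P(r_l=R)=2^{1-R}$. Thus $2^{r_l}$ has mean $R+1$ and second moment at most $3N$. By Chebyshev's inequality,
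$$\sum_l2^{r_l}\ge NR/2\tag{3.3}$$
outside a set of measure $12/R^2$.

Also, $z_l=2^{s_l}x_1$ is uniformly distributed modulo 1. Hence
$$\langle qz_l\rangle>D_l^{-3}\quad\text{for all }l\text{ and all integers }1\le q\le D_l^2\tag{3.4}$$
outside a set of measure at most $\sum_l2/D_l\le2N2^{-N}\le R^{-2}$. Let $G$ be the set on which (3.3) and (3.4) hold.

Let $A_l$ consist of the points whose digits vanish in the places
$$\tau_l+rj_l\quad(1\le r<R)\qquad\text{and}\qquad s_l+1,\dots,s_l+5Bj_l,$$
the stopping times being those of the point itself. Then $\lambda(A_l)=2^{1-R}D_l^{-5}$, as required.

*Step 2: the choice of $m$.* Fix $x\in G$. From now on $\tau_l,r_l,s_l,z_l$ are evaluated at $x$. By Dirichlet's theorem there is an integer $1\le q\le D_l^3$ with $\langle qz_l\rangle\le D_l^{-3}$, and (3.4) forces $q>D_l^2$. A multiple $a$ of $q$ in $[0,2D_l^4]$ therefore satisfies $\langle az_l\rangle\le2/D_l$. Consequently, every closed subinterval of $[1,2]$ of length $1/D_l$ contains a point $a_l/D_l^4$ with $a_l$ an integer and
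$$\langle a_lz_l\rangle\le2/D_l.\tag{3.5}$$

Start with $U_{N+1}=[1,2]$. For $l=N,N-1,\dots,1$, choose such a point in the left half of $U_{l+1}$ and put
$$U_l=[a_lD_l^{-4},\ a_lD_l^{-4}+D_l^{-R-6}]\subset U_{l+1}.$$
This is possible because $U_{l+1}$ has length at least $2/D_l$. For $l<N$ this follows from $D_l=D_{l+1}^N$ and $N\ge R+7$.

Let $\mu=a_1/D_1^4$, $\tau=\tau_{N+1}$ and $m=2^\tau\mu$. Since $\tau\ge4Bj_1$, the number $m$ is an integer and $m\ge N$. Since $\mu$ lies in every $U_l$,
$$|D_l^4\mu-a_l|\le D_l^{-R-2}\qquad(1\le l\le N).\tag{3.6}$$

*Step 3: the mass of $A_l$ near $x$.* Fix $l$ and an integer $k$ with $j_l/4<k\le j_l/2$, and put $i=\tau-k$. Since
$$0\le\tau-\tau_{l+1}\le Rj_l/(N-1)\le j_l/4,$$
we have
$$\tau_l+(r_l-1)j_l\le i-2,\qquad i<\tau_{l+1}.\tag{3.7}$$
Let $\Delta_i$ be the dyadic cube of side $2^{-i}$ containing $x$. Choose a dyadic cube $J_k\subset\Delta_{i-2}\setminus\Delta_{i-1}$ of side $2^{-i}$ on which
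$$2^{-i}\le|y-x|\le2^{2-i}.\tag{3.8}$$
The corner cube farthest from $x$ will do. Different values of $l$ use different values of $k$, so all the cubes $J_k$ are disjoint.

By (3.7), the points of $J_k$ share their first $\tau_l+(r_l-1)j_l$ digits with $x$. They have the same $\tau_l$ and $s_l$ as $x$, and they meet the first $r_l-1$ conditions defining $A_l$. The other conditions concern places beyond $i$. Therefore
$$\lambda(A_l\cap J_k)=2^{r_l-1}\lambda(A_l)2^{-id}.\tag{3.9}$$

*Step 4: the kernel sees this mass.* Let $y\in A_l\cap J_k$ and $u=m(y-x)$. We claim that $u\in E_{j_l}$. By (3.8), $2^k\le|u|\le2^{k+3}$, so $2^{j_l/4}\le|u|\le2^{j_l}$. Take $\sigma=s_l-\tau+4Bj_l$. Then $1\le\sigma\le(R+1+4B)j_l\le j_l^2$, and
$$2^\sigma u_1=a_l2^{s_l}y_1-a_lz_l+(D_l^4\mu-a_l)\,2^{s_l}(y_1-x_1).$$
The first term is within $2/D_l$ of an integer, because $\langle2^{s_l}y_1\rangle\le D_l^{-5}$ and $a_l\le2D_l^4$. So is the second, by (3.5). The third is at most $1/D_l$ in absolute value, by (3.6) and the bound
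$$2^{s_l}|y_1-x_1|\le2^{s_l-\tau_l}\le D_l^{R+1}.$$
This proves the claim.

There are $j_l/4$ values of $k$ for each $l$. By (3.8), (3.9) and (3.3), the integral in (3.2) is at least
$$\sum_l\frac{j_l}4\,4^{-d}\,2^{r_l-1}h_l\lambda(A_l)=\frac{4^{-d}}{8NR}\sum_l2^{r_l}\ge4^{-d-2}.\qquad∎$$

LEMMA 3.3. *Let $\beta>0$, and let $\Phi:[0,\infty)\to[0,\infty)$ be nondecreasing with $\Phi(t)=o(\Psi(t))$ as $t\to\infty$. There are a bounded, symmetric, infinitely differentiable probability density $K$ with*
$$|u|^dK(u)\to0,\qquad\int|u|^\beta K(u)\,du<\infty,$$
*and a density $f$ on $Q$ with $\int_Q\Phi(f)<\infty$, such that the kernel sequence of $K$ satisfies $\limsup_mT_mf=\infty$ a.e. on $Q$.*

PROOF. Apply Lemma 3.2 with $R_1<R_2<\cdots$, and denote the resulting objects by $N_\nu,F_\nu,G_\nu$. Let $R_\nu$ grow so quickly that
$$N_{\nu+1}\ge8N_\nu^{N_\nu},\qquad N_\nu\ge\nu^22^{\nu+1},\qquad\Phi(t)\le\nu^{-4}\Psi(t)\ \text{ for }t\ge2^{N_\nu}.$$
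At stage $\nu$, with the subscript omitted, we have $2^N\le\nu^2h_l\le2^{6Bj_l}$ and $j_l\le N^N$. Hence $\Psi(\nu^2h_l)\le C\nu^2h_lj_lR$. It follows that
$$\sum_l\lambda(A_l)\Phi(\nu^2h_l)\le C\nu^{-2},\qquad\int\nu^2F_\nu\le\nu^2/N_\nu\le2^{-\nu-1}.$$
The second bound shows that almost every point lies in only finitely many of the sets $\{F_\nu>0\}$. Put $f=\max\{c_0,\sup_\nu\nu^2F_\nu\}$ on $Q$, with $c_0\in(0,1]$ chosen to make the integral one. The first bound gives $\int_Q\Phi(f)<\infty$.

For each index $j=j_l$ used at some stage, choose an even $C^\infty$ function $\chi_j$ with $I_{E_j}\le\chi_j\le1$, supported in $\{2^{j/4-1}\le|u|\le2^{j+1}\}$, and with $\int\chi_j\le2\lambda(E_j)$. Any two of these indices have ratio at least 8, so the supports are disjoint. Define
$$K(u)=c\,(u_1^2+\cdots+u_d^2)^{-d/2}\sum_\nu\nu^{-1}\sum_{j\text{ used at stage }\nu}\chi_j(u).$$
This function is smooth, even and bounded, and $|u|^dK(u)\to0$. By (3.1),
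$$\int(1+|u|^\beta)K(u)\,du\le C\sum_jj^22^{-j}<\infty.$$
Choose $c$ so that $\int K=1$.

For $x\in G_\nu$, (3.2) gives an integer $m\ge N_\nu$ with $T_mf(x)\ge c'\nu$, where $c'>0$ does not depend on $\nu$. Since $\sum R_\nu^{-2}<\infty$, almost every $x\in Q$ belongs to all but finitely many $G_\nu$. ∎

REMARK 3.1. The triple logarithm comes from the factor $R=\log_2N$ in (3.3), which is the classical growth of St. Petersburg sums (Feller (1945)). An analogous extra logarithm was shown to be necessary for lacunary Fourier series by Lie (2017). Note that $K$ may be replaced by $\epsilon K+(1-\epsilon)\varphi$, with $\varphi$ the normal density. The divergence therefore occurs for kernels arbitrarily close to the normal one, both uniformly and in $L^1$.

**4. Rates for positive and higher order sequences.** We first work at a given point. We call $f$ *Lipschitz of order $\gamma$ at $x$* if $|f(y)-f(x)|\le C|y-x|^\gamma$ for $|y-x|\le\eta$ and some $\eta>0$. We say that $f$ is in *weak $L^p$* if $\sup_tt^p\lambda\{f>t\}<\infty$.

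LEMMA 4.1. *Let $0<\theta\le\gamma<\beta$ and $p=\beta/(\beta-\theta)$. Let the density $f$ be Lipschitz of order $\gamma$ at $x$.*

(a) *If $f$ is in weak $L^p$, then $T_mf(x)-f(x)=O(m^{-\theta})$ for every sequence of positive type with tail index $\beta$.*

(b) *If $f$ has compact support and is not in weak $L^p$, there is a kernel sequence of positive type, with $\int|u|^\beta K<\infty$, for which $m^\theta(T_mf(x)-f(x))\to\infty$ along a sequence of powers of 2.*

PROOF. Conditions (i) and (ii) give $\int\delta_m(x,y)|y-x|^\gamma dy=O(m^{-\gamma})$. Hence
$$T_mf(x)-f(x)=\int_{|y-x|>\eta}\delta_m(x,y)f(y)\,dy+O(m^{-\gamma}).\tag{4.1}$$

(a) By (ii) and (iv), the integral in (4.1) is at most
$$Ctm^{-\beta}+C\int(f-t)_+\le C(tm^{-\beta}+t^{1-p})$$
for every $t>0$. Take $t=m^{\beta/p}$.

(b) Choose $t_i\ge1$ tending to infinity such that the sets $S_i=\{f>t_i\}$ satisfy $t_i\lambda(S_i)^{1/p}\ge4^i$ and lie in a fixed shell $\eta<|y-x|\le L$. Let $m_i$ be the largest power of 2 not exceeding $\lambda(S_i)^{-1/\beta}$. Put
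$$K(u)=c\sum_i2^{-i}m_i^{-d}I_{S_i}(x+u/m_i).$$
The $i$th term is supported in $|u|\le Lm_i$. It is at most $C2^{-i}\min(1,|u|^{-d})$, and its moments of orders $0$ and $\beta$ are at most $C2^{-i}$. So, for a suitable $c$, $K$ is as in Example 2.1. For $m=m_i$ the integral in (4.1) is at least
$$c2^{-i}t_i\lambda(S_i)\ge c2^i\lambda(S_i)^{\theta/\beta}\ge c2^i(2m_i)^{-\theta}.\qquad∎$$

Much less is needed at almost every point, and positivity can be dropped.

DEFINITION 4.1. Let $\gamma>0$. Real measurable functions $\delta_m$ form a sequence of *order $\gamma$* if

(a) $|\delta_m(x,y)|\le Cm^d$ for all $x,y$;

(b) there is a bounded nonincreasing $\omega$ with $\int_0^\infty r^{\gamma-1}\omega(r)\,dr<\infty$ such that, for all $r\ge0$,
$$\sup_x\int_{|y-x|\ge r}|\delta_m(x,y)|\,dy\le\omega(mr),\qquad\sup_y\int_{|y-x|\ge r}|\delta_m(x,y)|\,dx\le\omega(mr);$$

(c) $T_mP=P$ for every polynomial $P$ of degree less than $\gamma$.

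EXAMPLE 4.1. A symmetric sequence of positive type with constants free of $x$ has order $\gamma$ whenever $\gamma\le1$ and $\gamma<\beta$. A bounded kernel gives a sequence of order $\gamma$ if $\int K=1$, $\int|u|^\gamma|K|<\infty$, and its moments of positive degree less than $\gamma$ vanish. In that case take $\omega(r)=\int_{|u|\ge r}|K|$.

Following Calderón and Zygmund (1961), we say that $f$ has *smoothness $\gamma$ in the mean at $x$* if there is a polynomial $P_x$ of degree less than $\gamma$ with $P_x(x)=f(x)$ and
$$\int_{|y-x|\le r}|f(y)-P_x(y)|\,dy=O(r^{d+\gamma})\qquad(r\to0).\tag{4.2}$$
At most one polynomial of degree less than $\gamma$ satisfies (4.2).

LEMMA 4.2. *Let $\{\delta_m\}$ have order $\gamma$ and let $f$ be any density. At almost every $x$ at which $f$ has smoothness $\gamma$ in the mean,*
$$\int|\delta_m(x,y)|\,|f(y)-P_x(y)|\,dy=O(m^{-\gamma})\qquad(m=1,2,4,8,\dots).\tag{4.3}$$

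PROOF. Since $f$ is integrable and $\deg P_x<\gamma$, the bound (4.2) extends to all $r>0$. It is therefore enough to fix an integer $L$ and work on the set $S$ of points $|x|\le L$ for which some polynomial $P_x$ of degree less than $\gamma$ satisfies
$$\int_{|y-x|\le r}|f-P_x|\le Lr^{d+\gamma}\quad\text{for all }r>0.\tag{4.4}$$
Taking $r=1$ shows that the coefficients of $P_x$ are bounded on $S$. Passing to convergent subsequences then shows that $S$ is compact. We may assume it is nonempty. At the Lebesgue points of $f$ in $S$ we have $f(x)=P_x(x)$.

If $x,z\in S$ and $r\ge|x-z|$, then (4.4) and the equivalence of norms on polynomials of bounded degree give
$$\sup_{|y-x|\le r}|P_x(y)-P_z(y)|\le Cr^\gamma.\tag{4.5}$$

Let $\rho(y)$ be the distance from $y$ to $S$. Take a Whitney decomposition of the complement of $S$ (Stein (1970), Chapter VI). This consists of cubes $W$ with disjoint interiors, whose sides $\ell(W)$ are comparable to $\rho$ on $W$. Let $z_W$ be a point of $S$ nearest to $W$. Define $b=0$ on $S$, $b=|f-P_{z_W}|$ on cubes with $\ell(W)\le1$, and $b=f$ on the other cubes. For $x\in S$ and a.e. $y$,
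$$|f(y)-P_x(y)|\le b(y)+C|y-x|^\gamma.\tag{4.6}$$
On $S$ this follows from (4.5) with $z=y$. On a small cube it follows from (4.5) with $z=z_W$, since $|z_W-x|\le C|y-x|$. On a large cube it follows from the bound on the coefficients of $P_x$, since $|y-x|\ge c$ there.

By the first bound in Definition 4.1(b), the last term of (4.6) contributes $O(m^{-\gamma})$ to (4.3). It remains to treat $b$. On a small cube, (4.4) at $z_W$ gives $\int_Wb\rho^{-\gamma}\le C\lambda(W)$. The small cubes lie in a bounded set, and the large ones together contribute at most $C\int f$. Hence $b\rho^{-\gamma}$ is integrable off $S$. By the second bound in Definition 4.1(b) and the monotonicity of $\omega$,
$$\int_S\sum_{j\ge0}2^{j\gamma}\int|\delta_{2^j}(x,y)|\,b(y)\,dy\,dx\le\int_{S^c}b\sum_{j\ge0}2^{j\gamma}\omega(2^j\rho)\le C\int_{S^c}b\rho^{-\gamma}<\infty.$$
The series on the left converges for a.e. $x\in S$, so its terms are bounded. This proves (4.3). ∎

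EXAMPLE 4.2. The lemma fails if $m$ runs through all integers. Take $d=1$, $0<\epsilon<\gamma<1$, $f(y)=\epsilon y^{\epsilon-1}$ on $(0,1)$, and
$$K(u)=c\sum_{k\ge2}k^{-2}2^{-k}I_{[2^k-2,\,2^k]}(|u|).$$
The kernel sequence has order $\gamma$ and is of positive type with $\beta=1$. The density is smooth at each $x\in(0,1)$. For $m=[2^k/x]$ we have $\delta_m(x,y)\ge ck^{-2}$ on $0<y<1/m$. By (4.1), the bias is at least $ck^{-2}m^{-\epsilon}-O(m^{-\gamma})$ along this sequence. So it is not $O(m^{-\gamma})$ at any point of $(0,1)$.

REMARK 4.1. The decomposition in Lemma 4.2 is that of Calderón and Zygmund (1961), and the last display is a form of the Marcinkiewicz integral (see Stein (1970)). The usual bounds for the bias combine either a moment condition on $K$ with a Hölder condition on $f$, or a weighted radial majorant of $K$ with (4.2). Lemma 4.2 uses only the weaker member of each pair.

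**5. Mean square results in the density estimation problem.** Let $X_1,\dots,X_n$ be i.i.d. with density $f$, and put
$$\hat f(x)=\frac1n\sum_{j=1}^n\delta_m(x,X_j),\qquad M(x)=E[(\hat f(x)-f(x))^2].$$
Formula (4.1) of SW lists the arguments of $\delta_m$ in the opposite order, but their proofs use this one. The two agree for symmetric sequences. We always assume that $m=m(n)\to\infty$ and $m^d=o(n)$.

THEOREM 5.1. *If $f$ satisfies (2.1), then $M(x)\to0$ a.e. for every sequence of positive type with tail index $\beta$. Conversely, every density violating (2.1) is equimeasurable with a density for which, with some such sequence, $M(x)\to\infty$ at every $x\in Q$, whatever the choice of $m(n)$.*

THEOREM 5.2. *If $\int\Psi(f)<\infty$, then $M(x)\to0$ a.e. for every sequence of Parzen type, and in particular for every kernel sequence of positive type.*

*Conversely, let $\beta>0$, and let $\Phi\ge0$ be nondecreasing with $\Phi=o(\Psi)$ at infinity. There are a smooth symmetric kernel as in Example 2.1, with a finite moment of order $\beta$, and a density on $Q$ with $\int_Q\Phi(f)<\infty$, such that*
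$$\limsup_nM(x)=\infty\quad\text{a.e. on }Q$$
*whenever $m(n)$ takes all large integer values. This applies to $m=[n^a]$ for every $0<a<1/d$.*

THEOREM 5.3. *Let $0<\theta\le\gamma<\beta$, let $f$ be Lipschitz of order $\gamma$ at $x$, and take $m=[n^{1/(d+2\theta)}]$. If $f$ is in weak $L^{\beta/(\beta-\theta)}$, then*
$$M(x)=O(n^{-2\theta/(d+2\theta)})$$
*for every sequence of positive type with tail index $\beta$. For compactly supported $f$ this condition is also necessary, even if the conclusion is required only of kernel sequences.*

THEOREM 5.4. *Let $\{\delta_m\}$ have order $\gamma>0$, and let $m$ be the largest power of 2 not exceeding $n^{1/(d+2\gamma)}$. Then, for every density $f$,*
$$M(x)=O(n^{-2\gamma/(d+2\gamma)})$$
*at almost every point at which $f$ has smoothness $\gamma$ in the mean.*

PROOFS. Since $|\delta_m(x,\cdot)|\le Cm^d$, the decomposition into squared bias and variance gives
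$$(T_mf(x)-f(x))^2\le M(x)\le(T_mf(x)-f(x))^2+\frac{Cm^d}n\int|\delta_m(x,y)|f(y)\,dy.\tag{5.1}$$
For positive sequences the last integral is $T_mf(x)$. The direct parts of Theorems 5.1, 5.2 and 5.3 thus follow from Lemmas 2.1 and 4.1(a).

The converse parts follow from the left inequality in (5.1) and Lemmas 3.1, 3.3 and 4.1(b). For the last of these, note that $[n^{1/(d+2\theta)}]$ takes every positive integer value.

In Theorem 5.4, Definition 4.1(c) gives $T_mf(x)-f(x)=T_m(f-P_x)(x)$, which is $O(m^{-\gamma})$ by Lemma 4.2. The same lemma and Definition 4.1(b) show that
$$\int|\delta_m(x,y)|f(y)\,dy\le\int|\delta_m(x,y)|\,|P_x(y)|\,dy+O(m^{-\gamma})=O(1).$$
Hence $M(x)=O(m^{-2\gamma}+m^d/n)$, as required. ∎

REMARK 5.1. Take $\beta=1$. Condition (2.1) holds if $f\in L^p$ for some $p>d+1$. It fails if $\lambda\{f>t\}$ is of exact order $(t\log t)^{-d-1}$ as $t\to\infty$, although such a density belongs to $L^{d+1}$. So Theorem 4.1 of SW is valid for all densities in $L^p$ precisely when $p>d+1$. For kernel sequences it is valid in every $L^p$ with $p>1$, but not in $L\log L$. The failure is not peculiar to squared error. By the variance bound in (5.1) and Chebyshev's inequality, $\hat f(x)\to\infty$ in probability along any subsequence on which $T_mf(x)\to\infty$.

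REMARK 5.2. Theorem 5.3 contains Theorem 4.2 of SW: take $\beta=1$ and $\theta=\min\{\gamma,1-1/p\}$. The exponent in Theorem 5.4 is the minimax exponent for Hölder classes (Stone (1980)), and it is classical for compactly supported kernels. The gain is that all sequences of order $\gamma$ attain it, with no $L^p$ or local boundedness assumption on $f$. By Lemma 4.1(b) the exceptional null set cannot be removed, and by Example 4.2 the rounding of $m$ cannot be omitted.

The hypothesis of Theorem 5.4 holds a.e. if $0<\gamma<1$ and
$$\iint|f(x)-f(y)|\,|x-y|^{-d-\gamma}\,dx\,dy<\infty,$$
by Fubini's theorem. It also holds a.e. if $\gamma$ is an integer and $f$ has integrable weak derivatives up to order $\gamma$ (Calderón and Zygmund (1961)). When $\gamma<d$, such a density may be unbounded in every ball, and then Theorem 4.2 of SW applies at no point.

A CONCLUDING REMARK. The divergence in Theorem 5.2 uses the freedom to choose $m$ among all integers. We have not determined the best condition for consistency when $m$ is confined to powers of 2. Nor do the results cover sequences with unbounded $L^1$ norms, such as the Fourier transform sequence in Section 3 of SW.
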